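# Recovering a Diffusion's Potential by Mixing Two Candidates

Claude

*Autonomous unpublished manuscript*

## Abstract

Hashimoto, Gifford and Jaakkola (2016) showed that the potential driving a reversible diffusion is determined by population-level observations. They argue through sublevel sets on a compact reflecting domain, and treat a relaxed boundary condition separately. This paper gives one short proof for compact and unbounded domains. It adds the Gibbs densities of two candidate potentials and tests the equation against one explicit function. The only estimate is $t-t^2\le 1/4$, and no growth, moment or finite-energy condition is placed on the drifts. For compact domains alone, the argument is a variant of the classical energy identity and is no shorter than it. The gain is that the whole theorem follows in a few more lines.

## 1. Motivation

Destructive measurements such as single-cell sequencing show how a population changes, but not how its members move. Suppose that each individual follows

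$$dX(t)=-\nabla\Psi(X(t))\,dt+\sqrt{2\sigma^2}\,dW(t)$$

with known $\sigma>0$. An estimate of $\Psi$ from such data is meaningful only if the population determines $\Psi$.

The main identifiability result of Hashimoto et al. (2016), their Theorem 3, says that it does. The observations supply two functions $\tau$ and $f$ with

$$f=\operatorname{div}(\tau\nabla\Psi+\sigma^2\nabla\tau),$$

and at most one solution satisfies $\int e^{-\Psi/\sigma^2}=1$. The theorem is stated for a compact domain with a reflecting boundary. A footnote adds that this condition can be relaxed, which matters because the diffusions fitted in that paper live on $\mathbb R^d$.

The usual proofs subtract two solutions and use the normalization only to fix a constant at the end. On $\mathbb R^d$ they must then assume something about the drifts at infinity. The proof below uses the normalization earlier, which makes such an assumption unnecessary.

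The contributions are as follows.

- Theorem 1 covers compact and unbounded domains with one elementary argument, for potentials that are only $C^1$.
- Corollary 1 deduces recovery from short-time and from time-integral observations.
- Section 5 shows by examples that the hypotheses on the data and the normalization cannot be dropped.

## 2. Prior work

### 2.1. Sublevel sets

Hashimoto et al. (2016) apply the divergence theorem to each sublevel set of $u=\Psi_1-\Psi_2$. This requires splitting each boundary into two parts, and it needs care because the level sets of a $C^1$ function can be irregular.

Their relaxation is in a supplement (Section S.2) that I could not consult. As I recall it, the space is exhausted by compact sets across which the net flow of mass tends to zero. For integrable $f$ this is the condition $\int f=0$ used below, so I claim no credit for that condition.

### 2.2. Energy and entropy methods

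The simplest proof I know for the compact case is the textbook uniqueness argument for the Neumann problem. One multiplies $\operatorname{div}(\tau\nabla u)=0$ by $u$ and obtains $\int\tau|\nabla u|^2=0$.

The same orthogonality underlies the Wasserstein tangent space (Ambrosio et al., 2005, Chapter 8), action matching (Neklyudov et al., 2023), and recent work of Nakano (2026) and Nguyen & Malysheva (2026). These works treat drifts of finite energy. On an unbounded domain, the argument needs a truncation of $u$, a spatial cutoff and a decay hypothesis on $\tau\nabla u$, such as that of Karp (1981).

Lavenant et al. (2024) prove identifiability from the full curve of marginals on a compact manifold, using relative entropy on path space. Guan et al. (2026) allow unknown $\sigma$ for Lipschitz drifts, and quote the known-$\sigma$ case from Lavenant et al. Yu & Li (2026) treat non-gradient drifts with Lipschitz coefficients and generic initial laws.

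### 2.3. Borrowed techniques

Several familiar ideas enter the proof.

- Comparing two solutions through a mixture or a ratio of densities goes back at least to Benguria et al. (1981) and Brezis & Oswald (1986).
- Bounded nonlinear test functions are standard for equations with $L^1$ data (Bénilan et al., 1995).
- Using finite volume to absorb a cutoff error is classical in Liouville theorems (Cheng & Yau, 1975).
- For $f=0$ and a probability density $\tau$ on $\mathbb R^d$, the result amounts to the known uniqueness of the stationary Gibbs law (see Bogachev et al., 2015, Chapter 4).

I have not found these ideas combined for the inverse problem with $f\ne0$.

## 3. Population-level flux of a diffusion

Let $U\subseteq\mathbb R^d$ be a connected open set with locally Lipschitz boundary, and let $\Omega$ be its closure. The case $\Omega=\mathbb R^d$ is allowed. Integrals are over $\Omega$ unless marked otherwise.

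Write $C^1(\Omega)$ for the $C^1$ functions on $U$ that extend continuously to $\Omega$ together with their gradients. Write $C^1_c(\Omega)$ for those that vanish outside a bounded set. These need not vanish on $\partial\Omega$.

**Definition 1** (Admissible potential). *Let $\tau\in C^1(\Omega)$ be nonnegative and let $f$ be a distribution on $U$. The **flux** of $\Psi\in C^1(\Omega)$ is*

$$J=\tau\nabla\Psi+\sigma^2\nabla\tau .$$

*The potential $\Psi$ is **admissible** for $(\tau,f)$ if*

$$\operatorname{div}J=f\ \text{ in }U,\qquad J\cdot n=0\ \text{ a.e. on }\partial\Omega,\qquad \int e^{-\Psi/\sigma^2}=1. \tag{1}$$

These are the equation, boundary condition and normalization of Hashimoto et al. Since $\Psi$ is only $C^1$, the divergence is taken in distributions, which includes classical solutions. On $\mathbb R^d$ the boundary condition is empty.

Reflection allows test functions to touch the boundary. This standard fact is also needed by the energy proof. It is proved here because the flux is merely continuous.

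**Lemma 1** (Weak form of reflection). *Let $G$ be a continuous vector field on $\Omega$ with $\operatorname{div}G=g\in L^1$ in $U$ and $G\cdot n=0$ a.e. on $\partial\Omega$. Then*

$$\int G\cdot\nabla\varphi=-\int g\varphi\qquad\text{for all }\varphi\in C^1_c(\Omega).$$

*Proof.* By mollification, the identity holds for Lipschitz $\varphi$ with compact support in $U$. By a partition of unity, it remains to treat $\varphi$ supported in a box where, in suitable coordinates, $U=\{(y,z):z>\gamma(y)\}$ with $\gamma$ Lipschitz.

Put $w=z-\gamma(y)$ and $\theta_\delta=\min\{1,(w/\delta-1)_+\}$. Testing with $\theta_\delta\varphi$ gives

$$\int\theta_\delta\,(G\cdot\nabla\varphi+g\varphi)=-\frac1\delta\int_{\{\delta<w<2\delta\}}\varphi\;G\cdot\nabla w .$$

The bounded vector $\nabla w=(-\nabla\gamma(y),1)$ is normal to the boundary at $(y,\gamma(y))$, so it is orthogonal to $G(y,\gamma(y))$ for a.e. $y$. By uniform continuity of $G$, the essential supremum of $|G\cdot\nabla w|$ on the strip tends to zero with $\delta$. The strip has volume $O(\delta)$, so the right side tends to zero. Dominated convergence on the left finishes the proof. □

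## 4. Recovering the potential

### 4.1. Uniqueness

**Theorem 1** (Uniqueness of the potential). *Suppose that either*

*(a) $\Omega$ is compact, or*

*(b) $f\in L^1(\Omega)$ and $\int f=0$.*

*If $\Psi_1$ and $\Psi_2$ are admissible for $(\tau,f)$, then $\nabla\Psi_1=\nabla\Psi_2$ wherever $\tau>0$. If $\{\tau>0\}$ is dense in $\Omega$, then $\Psi_1=\Psi_2$.*

Case (a) contains Theorem 3 of Hashimoto et al., whose proof takes $\tau>0$ throughout $\Omega$. Case (b) replaces compactness by conservation of mass.

*Proof.* Dividing $\Psi_i$ and $f$ by $\sigma^2$, assume $\sigma=1$. Let $J_1,J_2$ be the two fluxes, and set

$$u=\Psi_1-\Psi_2,\qquad m=e^{-\Psi_1}+e^{-\Psi_2},\qquad p=\frac{e^{-\Psi_1}}{m},\qquad h=\frac{\tau}{m}.$$

Then $0<p<1$, $h\ge0$ and $\int m=2$. Since $-\nabla m/m=\nabla\Psi_2+p\nabla u$,

$$\nabla p=-p(1-p)\nabla u,\qquad m\nabla h=J_2+p\,\tau\nabla u. \tag{2}$$

The field $J_1-J_2=\tau\nabla u$ is divergence free and tangent to the boundary. For $\varphi\in C^1_c(\Omega)$, Lemma 1 with the test function $p\varphi$ gives

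$$\int\varphi\,p(1-p)\,\tau|\nabla u|^2=\int p\,\tau\nabla u\cdot\nabla\varphi. \tag{3}$$

In case (a), take $\varphi=1$, so that the right side vanishes.

In case (b), use (2) and Lemma 1 for $J_2$ to write the right side of (3) as

$$\int m\,\nabla h\cdot\nabla\varphi+\int f\varphi .$$

For $\varepsilon>0$, take $\varphi=s^2$, where

$$s=\big(1-\varepsilon(h+r)\big)_+,\qquad r(x)=\sqrt{1+|x|^2}.$$

This $\varphi$ is $C^1$ and vanishes for $r\ge1/\varepsilon$. Because $0\le s\le1$ and $|\nabla r|\le1$,

$$\nabla h\cdot\nabla\varphi=-2\varepsilon s\,\nabla h\cdot(\nabla h+\nabla r)\le2\varepsilon s\,\big(|\nabla h|-|\nabla h|^2\big)\le\frac\varepsilon2 .$$

Hence

$$\int\varphi\,p(1-p)\,\tau|\nabla u|^2\le\varepsilon+\int f\varphi .$$

As $\varepsilon\downarrow0$ we have $\varphi\uparrow1$. The left side converges by monotone convergence, and the right side tends to $\int f=0$ by dominated convergence.

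In both cases $\int p(1-p)\,\tau|\nabla u|^2=0$. The integrand is continuous and nonnegative, so $\nabla u=0$ on $\{\tau>0\}$. If this set is dense, then $\nabla u=0$ on the connected set $U$. Thus $u$ is constant, and the normalization makes the constant zero. □

The proof has a physical reading. The field $m\nabla h$ is the flux of the mixed potential $-\log m$, and by (2) its divergence is

$$f-p(1-p)\,\tau|\nabla u|^2 .$$

If the two drifts disagreed, a population moving in the mixed potential would therefore lose mass. It cannot lose mass through a reflecting wall. The choice of $\varphi$ shows that it cannot lose mass at infinity either, because $m$ is integrable.

### 4.2. Observations over time

Call $\rho$ a *population for $\Psi$* if the following hold:

- Each $\rho(t)$, $0\le t\le T$, is a probability density on $\Omega$.
- The functions $\rho$, $\nabla\rho$ and $\partial_t\rho$ are continuous on $[0,T]\times\Omega$.
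- The potential $\Psi$ is admissible for $(\rho(t),\partial_t\rho(t))$ at every $t$.

The last condition is the reflecting Fokker–Planck equation with a normalized potential.

Hashimoto et al. take the positivity of $\tau$ as given. It can be checked using the following consequence of the parabolic Harnack inequality (Aronson & Serrin, 1967). Suppose that $b$ is locally bounded and that $\rho\ge0$ is a continuous weak solution of $\partial_t\rho=\operatorname{div}(\sigma^2\nabla\rho+\rho b)$ on $(0,T]\times U$. If $\rho$ vanishes at a point $(t,x)$ of that set, then it vanishes on $(0,t)\times U$.

A population has unit mass, so it is positive on $(0,T]\times U$. This fact plays no part in the proof of Theorem 1.

**Corollary 1** (Recovery from a population). *Let $\rho$ be a population for $\Psi$. Each of the following determines $\Psi$ among normalized $C^1$ potentials.*

- ***Time-integral data:*** *$\rho(0)$, $\rho(T)$ and $\int_0^T\rho(t)\,dt$.*
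- ***Short-time data:*** *$\rho(t)$ and $\partial_t\rho(t)$ at one time $t>0$. If $\Omega$ is unbounded, this derivative is assumed to exist in $L^1$.*

*Proof.* The flux is linear in $\tau$. Integrating in time therefore shows that $\Psi$ is admissible for

$$\tau=\int_0^T\rho(t)\,dt,\qquad f=\rho(T)-\rho(0).$$

This $f$ is a difference of probability densities, so it is integrable with integral zero. (Hashimoto et al. print $f$ with the opposite sign, which does not affect uniqueness.)

For short-time data, take $\tau=\rho(t)$ and $f=\partial_t\rho(t)$. If $\Omega$ is unbounded, $f$ is an $L^1$ limit of difference quotients with integral zero, so (b) holds.

In both settings $\tau>0$ on $U$, and Theorem 1 applies. □

## 5. Examples

Take $\sigma=1$ throughout this section.

### 5.1. Unvisited regions

Suppose that $\Psi$ is admissible and that $\tau$ vanishes on a ball in $U$. Add to $\Psi$ a nonzero, nonnegative smooth bump supported in that ball, and renormalize. The flux is unchanged, but the potential shifts by a nonzero constant on all of $\{\tau>0\}$.

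So the density condition in Theorem 1 is necessary. Without it, uniqueness up to $\tau$-null sets holds for the drift but not for the potential.

### 5.2. Flow through infinity

On $\mathbb R$, let $\tau=1/(1+x^2)$. For a smooth function $a$, define $\Psi_\pm$ up to constants by

$$\Psi_\pm'=(a\pm1)/\tau .$$

The fluxes are $\tau'+a\pm1$. Both potentials therefore solve the equation with $f=\tau''+a'$, although their drifts differ everywhere.

- **Normalization is needed.** For $a=0$, the function $f$ is integrable with integral zero. The potentials $\pm(x+x^3/3)$ cannot be normalized.
- **Mass conservation is needed.** For $a=2\tanh x$, both potentials grow cubically to $+\infty$ and can be normalized. Here $f$ is integrable, but $\int f=4$.
- **Integrability is needed.** For $a=x\sin^2x$, both potentials equal $x^4/8+O(|x|^3)$ and can be normalized. Here $\int_{-k\pi}^{k\pi}f\to0$ as the integer $k\to\infty$, but $f\notin L^1$. Thus vanishing net flow along some exhaustion does not suffice.

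In each case $u=\Psi_+-\Psi_-$ is a nonconstant solution of $(\tau u')'=0$. Case (b) therefore cannot be proved from the homogeneous equation alone.

## 6. Discussion

Compared with the proof of Hashimoto et al., the argument above uses no level sets, no decomposition of boundaries and no surface integrals. Compared with the energy method on an unbounded domain, it needs no decay hypothesis and no estimate on either drift, and it takes a single limit. Its cutoff error is controlled by $\int m=2$, which is already part of the statement.

The claim of simplicity has two limits. If the theorem is read as its compact case only, this proof matches the textbook energy argument but does not beat it. Also, case (b) is my own formulation of the relaxed theorem, and I have not checked it against the wording of Section S.2. For the two cases together, I know of no simpler proof.

## References

Ambrosio, L., Gigli, N., and Savaré, G. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*. Birkhäuser, 2005.

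Aronson, D. G. and Serrin, J. Local behavior of solutions of quasilinear parabolic equations. *Archive for Rational Mechanics and Analysis*, 25:81–122, 1967.

Benguria, R., Brezis, H., and Lieb, E. H. The Thomas–Fermi–von Weizsäcker theory of atoms and molecules. *Communications in Mathematical Physics*, 79:167–180, 1981.

Bénilan, P., Boccardo, L., Gallouët, T., Gariepy, R., Pierre, M., and Vázquez, J. L. An $L^1$-theory of existence and uniqueness of solutions of nonlinear elliptic equations. *Annali della Scuola Normale Superiore di Pisa*, 22:241–273, 1995.

Bogachev, V. I., Krylov, N. V., Röckner, M., and Shaposhnikov, S. V. *Fokker–Planck–Kolmogorov Equations*. American Mathematical Society, 2015.

Brezis, H. and Oswald, L. Remarks on sublinear elliptic equations. *Nonlinear Analysis*, 10:55–64, 1986.

Cheng, S. Y. and Yau, S.-T. Differential equations on Riemannian manifolds and their geometric applications. *Communications on Pure and Applied Mathematics*, 28:333–354, 1975.

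Guan, V., Janssen, J., Lanzetti, N., Terpin, A., Schiebinger, G., and Robeva, E. Gradient-flow SDEs have unique transient population dynamics. In *AISTATS*, 2026. arXiv:2505.21770.

Hashimoto, T. B., Gifford, D. K., and Jaakkola, T. S. Learning population-level diffusions with generative recurrent networks. In *ICML*, 2016.

Karp, L. On Stokes' theorem for noncompact manifolds. *Proceedings of the American Mathematical Society*, 82:487–490, 1981.

Lavenant, H., Zhang, S., Kim, Y.-H., and Schiebinger, G. Toward a mathematical theory of trajectory inference. *Annals of Applied Probability*, 34, 2024. arXiv:2102.09204.

Nakano, Y. An inverse-stochastic-control Galerkin estimator for drift potentials. arXiv:2610.04268, 2026.

Neklyudov, K., Brekelmans, R., Severo, D., and Makhzani, A. Action matching: Learning stochastic dynamics from samples. In *ICML*, 2023.

Nguyen, N. D. and Malysheva, V. Beyond gradient flow: Identifiability and recovery from distribution snapshots. arXiv:2609.35060, 2026.

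Yu, P. and Li, Q. On the identifiability of autonomous stochastic differential equations from time marginals. arXiv:2612.19814, 2026.
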